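\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs,fullpage}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\IOPT}{\mathrm{I}\mbox{-}\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{Constant-Factor Pure Equilibria of First-Price Auctions for Additive Auto-bidders with Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the first-price auction (FPA) has pure equilibria when indivisible queries are sold to value maximizers with return on spend (ROS) and budget constraints. A bid profile is a $c$-equilibrium if every constraint holds exactly and no bidder can feasibly multiply her value by more than $c$. Our main result is that, for additive values, a $c$-equilibrium exists for an absolute constant $c$, for any number of bidders and queries and with no bound on values relative to budgets. This holds under every deterministic tie-breaking rule for generic instances, and under an instance-dependent rule for all instances. Our constant is large, $2^{43}$, and we show that it cannot be less than $\sqrt2$. For generic instances in which no bidder values a query above an $\eps<1/2$ fraction of her budget, it improves to $1/(1-2\eps)$. Next, we show that the theorem fails for submodular values: ROS constraints alone then rule out every fixed $c$. Finally, without ROS constraints our proof extends to XOS values, and gives constant-factor competitive equilibria for indivisible goods whenever the budgets are distinct.
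\end{abstract}

\section{Introduction}
An advertiser who uses an auto-bidder states a budget and a return on spend (ROS) target, and the auto-bidder buys as much value as these two constraints permit. Auctions for such bidders are usually compared by their price of anarchy (PoA), the worst ratio between the optimal liquid welfare and that of an equilibrium.

Liaw, Mehta and Zhu~\cite{LMZ} carried out this comparison when both constraints are present. They showed that the first-price auction (FPA) has the best PoA of any deterministic auction, and that its pure equilibria are within a factor $2$ of the best deterministic allocation. These guarantees apply only to instances that have a pure equilibrium, and they left existence as an open question.

Existence is hard because queries are indivisible and may be large. Each bidder solves a knapsack problem, so her demand is not convex, and an arbitrarily small change in one price can change her best value by an arbitrarily large factor. Splitting queries restores existence~\cite{Conitzer}, but rounding the result can break a budget or leave a bidder with nothing. Thus it is not clear that FPA has a pure outcome that is stable even approximately. We consider three questions.
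\begin{itemize}
\item Does FPA have an exact pure equilibrium, at least for generic instances?
\item If not, is there always a bid profile that meets all constraints exactly and from which no bidder gains more than a constant factor?
\item How does the answer depend on the valuations and on the constraints?
\end{itemize}

\subsection{Our contributions}
Call a bid profile a \emph{$c$-equilibrium} if it meets all constraints and no feasible deviation gives a bidder more than $c$ times her current value. Our results are summarized in Table~\ref{tab}.

We first show that exact equilibria need not exist. Theorem~\ref{thm:lb} gives a generic additive instance with three bidders and three queries that has no $c$-equilibrium for $c<\sqrt2$, under any deterministic tie-breaking rule.

Our main result, Theorem~\ref{thm:main}, is that the instability is bounded by an absolute constant. Every generic additive instance has a $2^{43}$-equilibrium under every deterministic tie-breaking rule. Here generic means only that no two bidders can pay exactly the same positive maximum amount for a query. Every other additive instance has such an equilibrium under a suitable rule. The equilibrium also obtains $1/17$ of the best deterministic liquid welfare. We chose the parameters to keep the proof short. The point of the theorem is that the factor does not depend on the instance, and we do not claim a polynomial-time algorithm. For generic instances with small queries, a much simpler argument gives a factor close to $1$ (Theorem~\ref{thm:small}).

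Finally, the two constraints behave very differently beyond additive values. With submodular values and only ROS constraints, no fixed factor is possible (Theorem~\ref{thm:sub}). With only budgets, the constant survives for all XOS values, provided the budgets are distinct (Theorem~\ref{thm:xos}).

\begin{table}[t]
\centering
\caption{Bounds on the factor $c$ for which FPA always has a $c$-equilibrium. Upper bounds are for generic instances. All bounds hold under every deterministic tie-breaking rule.}
\label{tab}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{llcc}
\toprule
Values & Constraints & LB & UB\\
\midrule
Additive & ROS + budget & $\sqrt2$ (Thm~\ref{thm:lb}) & $2^{43}$ (Thm~\ref{thm:main})\\
Additive, $v_{i,j}\le\eps B_i$, $\eps<\frac12$ & ROS + budget & -- & $\frac1{1-2\eps}$ (Thm~\ref{thm:small})\\
Submodular & ROS & $\infty$ (Thm~\ref{thm:sub}) & --\\
XOS & budget & -- & $2^{43}$ (Thm~\ref{thm:xos})\\
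\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
In an ascending price process, a bidder may give up many cheap queries to buy one expensive query. Nobody then pays for the abandoned queries, and lowering their prices can restart the process. We keep such queries in a \emph{stock} at their old prices. In the end the stock is bought by \emph{bulk} bidders, who found so much value so cheaply that both of their constraints have room to spare. The difficulty is to have enough bulk bidders at every scale of budgets, since many small budgets cannot pay for one expensive query. We define an energy and show that a shortage at any scale lets us lower it, by marking down the expensive stock and rebuilding the market from that scale upward. A minimizer therefore has no shortage.

\subsection{Related works}
The auto-bidding model is due to Aggarwal et al.~\cite{ABM}. The efficiency of FPA in it is studied in~\cite{LMP,Deng,LMZ,Colini}. Conitzer et al.~\cite{Conitzer} prove that first-price pacing equilibria exist when queries can be split. Filos-Ratsikas et al.~\cite{FKL} show that approximate pure equilibria can fail to exist for utility maximizers who bid uniformly. Our bidders maximize value and may bid arbitrarily.

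Pure equilibria of FPA correspond to market equilibria, as is well known for quasi-linear bidders~\cite{HKMN}. With budgets alone, the relevant market is the Fisher market with indivisible goods. Babaioff et al.~\cite{BNT} studied it under generic budgets, and exact equilibria can fail for a set of budgets of positive measure~\cite{SH}. Known remedies relax market clearing or change the budgets~\cite{Budish,NV,BK}. The closest result to ours is by Ghiasi and Seddighin~\cite{GS}, who relax only optimality and obtain a factor $2$ for generic budgets and \emph{identical} preferences. We know of no earlier published constant for different preferences, with or without ROS constraints. Constant approximations of the AnyPrice share~\cite{BEF,FG,margins} compare a bidder's bundle with what she can buy at worst-case prices. They do not require a common price vector at which everyone pays for her own bundle.

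Our proof borrows several ideas. These are ascending prices~\cite{KC}, vacancy chains~\cite{BRR}, a pool of unassigned goods~\cite{CKMS}, and the logarithmic objective of Eisenberg and Gale~\cite{EG}. Pricing a bundle by its holder's additive weights is standard; see~\cite{margins} for a recent use. Rebuilding a range of scales once it holds too much dead weight resembles dynamic set cover algorithms~\cite{BHN}.

\section{Preliminaries}
There is a set $A$ of $n\ge2$ bidders and a finite set $Q$ of queries. Bidder $i$ has a budget $B_i>0$ and values $v_{i,j}\ge0$. Except in Section~\ref{sec:nonadd}, values are additive: $v_i(S)=\sum_{j\in S}v_{i,j}$. For a price vector $p$ we write $p(S)=\sum_{j\in S}p_j$. In FPA, each query goes to a highest bidder, chosen by a deterministic tie-breaking rule, and the winner pays her bid.

\paragraph{Auto-bidding.}
Bidder $i$ wants to maximize the value of the set $X_i$ that she wins. Her outcome is \emph{feasible} if her total payment is at most $B_i$ (budget) and at most $v_i(X_i)$ (ROS). We take budgets to be finite, since any $B_i>v_i(Q)$ acts as an infinite budget. The liquid welfare is $\LW=\sum_i\min\{B_i,v_i(X_i)\}$, and $\IOPT$ is its maximum over deterministic allocations.

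The \emph{cap} $w_{i,j}=\min\{v_{i,j},B_i\}$ is the most that $i$ can pay for $j$ alone. An instance is \emph{generic} if, for each query, the positive caps of different bidders are distinct. Almost all instances are generic.

\subsection{Equilibrium}
For $c\ge1$, a bid profile is a \emph{$c$-equilibrium} if every bidder's outcome is feasible, and no bidder $i$ can change her bids to get a feasible outcome of value more than $c\,v_i(X_i)$. The case $c=1$ is the equilibrium of~\cite{LMZ}.

It is easier to work with prices. A \emph{$c$-market} consists of prices $p\ge0$ and a partition $(X_i)_{i\in A}$ of the positively priced queries such that, for every $i$:
\begin{description}
\item[(M1)] $p(X_i)\le\min\{B_i,v_i(X_i)\}$;
\item[(M2)] $v_i(S)\le c\,v_i(X_i)$ for every $S$ with $p(S)\le\min\{B_i,v_i(S)\}$.
\end{description}
The next lemma holds for all monotone valuations.

\begin{lemma}\label{lem:bids}
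\begin{enumerate}
\item[(a)] Let $p$ be the winning bids of a $c$-equilibrium. If $p(S)<\min\{B_i,v_i(S)\}$, then $v_i(S)\le c\,v_i(X_i)$.
\item[(b)] Given a $c$-market and any tie-breaking rule, there is a $c$-equilibrium in which each $i$ wins a superset of $X_i$.
\item[(c)] If an instance is a limit of instances that have $c$-markets with the same sets $X_i$, then the conclusion of (b) holds for some tie-breaking rule.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), bidder $i$ can bid slightly above $p$ on $S$ and zero elsewhere.

For (b), choose $\eta\in(0,1)$ so small that, for all $i$ and $S$, if $p(S)$ exceeds $\min\{B_i,v_i(S)\}$ then so does $(1-\eta)p(S)$. The holder of $j$ bids $p_j$ and everyone else bids $(1-\eta)p_j$. This is feasible by (M1). A deviator who wins $S$ pays at least $(1-\eta)p(S)$, so (M2) applies to every feasible deviation.

For (c), pass to a subsequence on which the prices converge. In the limit, (M1) holds, and (M2) holds for all $S$ with $p(S)<\min\{B_i,v_i(S)\}$. Add the unassigned queries, which are free, to $X_1$. Let everyone bid $p$, and break ties on each query in favor of its holder. A deviator $i$ who wins $S\not\subseteq X_i$ pays strictly more than $p(S)$, so the strict version of (M2) suffices. \qed
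\end{proof}

\section{First Price Auction}
We begin by showing that some approximation is necessary, even when no value exceeds the bidder's budget. We then prove the main theorem.

\begin{theorem}\label{thm:lb}
There is a generic additive instance with $v_{i,j}\le B_i$ for all $i,j$ that has no $c$-equilibrium for any $c<\sqrt2$ and any tie-breaking rule.
\end{theorem}
\begin{proof}
There are three queries $a,b,g$ and three bidders:
\[
\begin{array}{c|ccc|c}
 & a & b & g & \text{budget}\\\hline
1 & \ 100\ & \ 100\ & \ 100\sqrt2\ & 100\sqrt2\\
2 & 90 & 90 & 0 & 90\\
3 & 10 & 10 & 140 & 200
\end{array}
\]
Suppose that a $c$-equilibrium has winning bids $p$. Each case below contradicts Lemma~\ref{lem:bids}(a).

\paragraph{Case 1: $g\in X_1$.} Bidder $3$ has value at most $20$, so $p_g+p_a\ge150$ and $p_g+p_b\ge150$. Hence $X_1=\{g\}$. The other bidders pay at most $110$ in total, so $p_a+p_b<B_1$. The set $\{a,b\}$ improves bidder $1$'s value by a factor $\sqrt2$.

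\paragraph{Case 2: $X_1=\{a,b\}$.} One of $a,b$ costs at most $50\sqrt2<90$, and bidder $2$ has value zero.

\paragraph{Case 3: $v_1(X_1)\le100$.} Then $p_g\ge100\sqrt2>140$. Only bidder $3$ can pay this, and only if she also wins $a$ or $b$, say $a$. She pays at most $160$, so $p_a<20$. One of bidders $1$ and $2$ does not win $b$. That bidder has value zero and can buy $a$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Every generic additive instance with ROS and budget constraints has, under every tie-breaking rule, a $2^{43}$-equilibrium of FPA with $\LW\ge\IOPT/17$. Every additive instance has such an equilibrium under some tie-breaking rule.
\end{theorem}

We define states and their energy in Section~\ref{sec:states} and three operations on states in Section~\ref{sec:ops}. In Section~\ref{sec:min} we turn a state of minimum energy into a market.

\subsection{States and energy}\label{sec:states}
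Fix $R=2^{29}-1$, $\delta=2^{-9}$ and $L=\ln(R+1)$. We will use that
\begin{equation}\label{eq:const}
\ln\frac{R+1}{2}>19 \qquad\text{and}\qquad \delta L<\frac1{16}.
\end{equation}
The \emph{size} $s_i$ of bidder $i$ is the number of the form $2^k$, $k\in\mathbb Z$, with $s_i\le B_i<2s_i$. A \emph{level} is a number $\beta=2^k\le8\max_iB_i$. The largest level $\beta^*$ exceeds every size. The \emph{floor} of level $\beta$ is $f_\beta=\delta\beta$ if $\beta>\min_is_i$, and $f_\beta=0$ otherwise.

A \emph{state} consists of prices $p$, disjoint sets $X_i$, and for each bidder a \emph{bar} $t_i\ge s_i/8$ and a role, which is \emph{retail}, \emph{bulk} or \emph{pending}. The queries that nobody holds form the \emph{stock} $W$. Query $j$ is \emph{open} to $i$ if $p_j<w_{i,j}$. We require the following.
\begin{description}
\item[(S1)] If $j\in X_i$ or $j$ is open to $i$, then $v_{i,j}\le t_i$.
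\item[(S2)] A retail bidder has $p_j=w_{i,j}>0$ for all $j\in X_i$. Her set consists of a \emph{pocket} $P_i$ and at most one other query, her \emph{lead}. The lead has value exactly $t_i$. Each pocket query has value at most $s_i/8$, and $v_i(P_i)\le s_i/4$. The pocket is empty if $t_i>3s_i/4$.
\item[(S3)] A bulk bidder has $B_i\le t_i\le v_i(X_i)\le Rt_i$, and $p_j=\frac{s_i}{8}\cdot\frac{v_{i,j}}{v_i(X_i)}>0$ for all $j\in X_i$.
\item[(S4)] A pending bidder has $t_i\ge B_i$ and $X_i=\emptyset$.
\end{description}
Every bidder in a state satisfies (M1). We only allow prices that are floors, caps, or of the form $\frac{s_i}{8}\cdot\frac{v_{i,j}}{v_i(S)}$ with $j\in S$. We only allow bars of the form $s_i/8$, $v_{i,j}$ or $v_i(S)/R$. Hence there are finitely many states, and no price exceeds $\max_iB_i$.

The \emph{energy} of a state at level $\beta$ is $E_\beta=p(W)+\sum_ie_i$, where
\[
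e_i=\begin{cases}
B_i-p(X_i)+\left(t_i-\frac{s_i}{8}\right)\one{P_i\ne\emptyset} & \text{if $i$ is retail,}\\[1ex]
\dfrac{s_i}{8}\left(\ln\dfrac{(R+1)t_i}{v_i(X_i)+t_i}+1-3\cdot\one{s_i<\beta}\right) & \text{if $i$ is bulk,}\\[2ex]
0 & \text{if $i$ is pending.}
\end{cases}
\]
The logarithm is nonnegative by (S3). A lead costs at most $t_i$, so a retail bidder with a nonempty pocket has
\begin{equation}\label{eq:pocket}
e_i\ \ge\ B_i-p(P_i)-\tfrac18s_i\ \ge\ B_i-\tfrac38s_i.
\end{equation}
In particular, $e_i\ge p(P_i)$ for every retail bidder.

Bidder $i$ is \emph{safe} at prices $p$ if
\[
v_i(S)\le R\max\{t_i,B_i\}\quad\text{for every $S$ with }p(S)\le\delta s_i.
\]
A state is \emph{$\beta$-safe} if nobody is pending and every bidder with $s_i<\beta$ is safe. Raising prices or bars preserves both safety and (S1).

\subsection{Three operations}\label{sec:ops}

\paragraph{Removal.}
Before we sell a set $Y$ to new holders at higher prices, we remove its queries from the stock and from their old holders. We then \emph{refresh} each bulk bidder $i$ who lost a query. If $v_i(X_i)\ge t_i$, we raise the prices of her remaining queries to those in (S3). Otherwise these queries go to the stock at their current prices, and she becomes a retail bidder who holds nothing and has the same bar.

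\begin{lemma}\label{lem:remove}
Refreshing a bidder whose term is given by the bulk formula does not raise $E_\beta$. Removing $Y$ raises $E_\beta$ by at most $L\,p(Y)$, and by at most $p(Y)$ if $|Y|=1$.
\end{lemma}
\begin{proof}
The bulk formula does not involve prices. If $v_i(X_i)<t_i$, then by \eqref{eq:const} it exceeds $\frac{s_i}{8}(19+1-3)>B_i+\frac{s_i}8$. This covers her new term $B_i$ and the queries she puts in the stock, which cost at most $s_i/8$.

Removing a query from the stock does not raise the energy. Removing it from a retail bidder raises her term by at most its price. Suppose that a bulk bidder of value $V$ loses a fraction $x$ of it. The lost queries cost $xs_i/8$, and her term rises by $\phi(x)s_i/8$, where
\[
\phi(x)=\ln\frac{V+t_i}{(1-x)V+t_i}.
\]
This function is convex with $\phi(0)=0$ and $\phi(1)\le L$, so $\phi(x)\le Lx$. If only one query is lost, then $xV\le t_i$ by (S1), and $\phi(x)\le\frac{xV}{(1-x)V+t_i}\le x$. \qed
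\end{proof}

\paragraph{Admission.}
A \emph{queue} is an ordering of the pending bidders, together with a set $S_z$ with $v_z(S_z)=Rt_z$ for each of them. Bidder $z$ \emph{offers} $\frac{s_z}{8}\cdot\frac{v_{z,j}}{v_z(S_z)}$ for each $j\in S_z$. The sets $S_z$ may overlap. Let $q_j$ be the maximum of $p_j$ and all offers for $j$. Let $q^z_j$ be the maximum of $p_j$ and the offers of the bidders before $z$. The queue is \emph{valid} if $q^z(S_z)\le\delta s_z$ for all $z$.

\begin{lemma}\label{lem:admit}
Suppose that the queue is valid and that every pending bidder has size less than $\beta$. Then there is a state with nobody pending, the same bars, and prices at least $q$, in which $E_\beta$ is smaller by at least $\frac3{16}\sum_zs_z$. No bidder gains a lead, and only pending bidders become bulk.
\end{lemma}
\begin{proof}
Remove $Y=\{j:q_j>p_j\}$, and give each $j\in Y$ at price $q_j$ to one bidder who offered $q_j$. Declare the pending bidders bulk and refresh them. To check (S1), note that a query $j\in S_z$ had $p_j<B_z$. So it was either open to $z$ or had $v_{z,j}\le p_j$, and in both cases $v_{z,j}\le t_z$.

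Let $u_z$ be the fraction of $v_z(S_z)$ that $z$ receives, so that $q(Y)=\sum_zu_zs_z/8$. Include the offers in queue order. By validity, those of $z$ raise the sum of the running maxima by at least $s_z/8-\delta s_z$. Thus $q(Y)-p(Y)\ge\sum_z(\frac18-\delta)s_z$, that is,
\[
p(Y)+\sum_z(1-u_z)\frac{s_z}{8}\le\delta\sum_zs_z.
\]
Before her refresh, the logarithm in the term of $z$ is $\ln\frac{R+1}{u_zR+1}\le L(1-u_z)$, again by convexity. By Lemma~\ref{lem:remove} and \eqref{eq:const}, the energy changes by at most
\[
L\,p(Y)+\sum_z\frac{s_z}{8}\bigl(L(1-u_z)-2\bigr)\le\left(\delta L-\frac14\right)\sum_zs_z\le-\frac3{16}\sum_zs_z,
\]
as claimed. \qed
\end{proof}

\paragraph{Markdown.}
This is the only operation that lowers prices. To mark down a stock query $j$ at level $\beta$, do the following.
\begin{enumerate}
\item If no bidder has both $v_{i,j}>t_i$ and $w_{i,j}>f_\beta$, replace $p_j$ by $\min\{p_j,f_\beta\}$ and stop.
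\item Otherwise let $i$ be such a bidder with the largest cap. She takes $j$ as her lead at price $w_{i,j}$, and her bar becomes $v_{i,j}$.
\item If $i$ was bulk or pending, she becomes retail, and her old queries go to the stock at their current prices. Stop.
\item If $i$ was retail and her new bar exceeds $3s_i/4$, her pocket goes to the stock at its current prices.
\item If $i$ had no lead before, stop. Otherwise move her old lead to the stock and repeat from Step 1 with that query.
\end{enumerate}

\begin{lemma}\label{lem:markdown}
Marking down a query of price $\pi$ at level $\beta$ ends in a state. No price rises, no bar falls, and safe bidders of size less than $\beta$ stay safe. At most one pending bidder is affected, and if one is, $E_\beta$ changes by at most $-\pi$. Otherwise it changes by at most
\[
-\pi+\max\left\{f_\beta,\ \tfrac38\min\{\pi,\beta/2\}\right\}.
\]
\end{lemma}
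\begin{proof}
Each repetition raises a bar, so the process ends. In Step 2, (S1) gives $w_{i,j}\le p_j$, so the price does not rise. After Step 1 or 2, the price of $j$ is at least the cap of every bidder who values $j$ above her bar, so (S1) is preserved. Conditions (S2)--(S4) hold by construction. The old lead of $i$ costs at most $w_{i,j}$, so every query in the chain costs at most $\pi$. Every changed price is at least $f_\beta$. If $s_k<\beta$, then $f_\beta>\delta s_k$, so no new set has price at most $\delta s_k$, and the safety of $k$ is preserved.

For the energy, leave the query currently being marked down out of $p(W)$. This lowers $E_\beta$ by $\pi$ at the start. A retail taker $i$ never raises the resulting quantity:
\begin{itemize}
\item If her pocket is empty, her payment does not fall.
\item If she keeps a nonempty pocket, then $w_{i,j}=v_{i,j}$. Her new term is $B_i-p(P_i)-s_i/8$, which is at most the old one by \eqref{eq:pocket}.
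\item If she gives up a nonempty pocket, then $w_{i,j}>3s_i/4$. Her new term plus the price of the pocket is less than $B_i-s_i/2$, which is less than the old term by \eqref{eq:pocket}.
\end{itemize}
It remains to consider the other ways the chain can end. Stopping in Step 1 adds at most $f_\beta$. A pending or bulk taker has $v_{i,j}>t_i\ge B_i$, so she pays $B_i\le\pi$ and her new term is zero. For a pending taker this adds nothing. A bulk taker adds $s_i/8$ to the stock and loses a term of at least $\frac18s_i-\frac38s_i\one{s_i<\beta}$. The net change is at most $\frac38s_i\one{s_i<\beta}\le\frac38\min\{\pi,\beta/2\}$. \qed
\end{proof}

\subsection{States of minimum energy}\label{sec:min}
The next lemma makes one more size safe at no cost in energy. A bidder who turns to bulk buying releases her lead, and this may draw another bidder away from bulk buying. We keep the new buyers pending until all such chains have ended. Chains that end at a pending bidder are then free, and the remaining chains are paid for by admission.

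\begin{lemma}\label{lem:raise}
Let $\beta<\beta^*$ be a level. For every $\beta$-safe state there is a $2\beta$-safe state whose energy $E_{2\beta}$ is at most the energy $E_\beta$ of the first.
\end{lemma}
\begin{proof}
Start with an empty queue. While some bidder $i$ of size $\beta$ is not safe at the prices $q$, choose $S$ with $q(S)\le\delta\beta$ and $v_i(S)>R\max\{t_i,B_i\}$, and do the following.
\begin{enumerate}
\item Raise $t_i$ to $v_i(S)/R$, move her queries to the stock, and make her pending.
\item Put her at the end of the queue with the set $S$, deleting her old entry if she has one.
\item If she had a lead, mark it down at level $\beta$. If a pending bidder becomes retail, delete that bidder's entry.
\end{enumerate}
Bars never fall and each round raises one, so the loop ends. The queue is always valid, because after an entry is added, prices can only fall and earlier entries can only disappear.

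In each round the length of the queue stays the same or grows by one. We claim that $E_\beta$ rises by at most $\frac3{16}\beta$ times this growth. If $i$ was pending, the energy does not change. If she was bulk, then $e_i\ge s_i/8=p(X_i)$ since $s_i=\beta$, so it does not rise. If she was retail, then $e_i\ge p(P_i)$, so Step 1 adds at most the price $\pi$ of her lead, and nothing if she has none. By Lemma~\ref{lem:markdown}, the whole round then adds at most zero if Step 3 deletes an entry, and at most $\max\{\delta\beta,\frac3{16}\beta\}=\frac3{16}\beta$ otherwise. This proves the claim.

If the final queue has length $k$, then $E_\beta$ has risen by at most $\frac3{16}k\beta$. In every state $E_{2\beta}\le E_\beta$. Lemma~\ref{lem:admit} at level $2\beta$ now lowers $E_{2\beta}$ by at least $\frac3{16}k\beta$. The new prices are at least $q$, so bidders of size $\beta$ are safe. Smaller bidders have stayed safe throughout. \qed
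\end{proof}

Write $E^*=E_{\beta^*}$. A retail bidder without a lead is \emph{content} if she is safe, $t_i=s_i/8$, and either $v_i(P_i)\ge s_i/8$ or no query is open to her. A state is \emph{settled} if it is $\beta^*$-safe and every retail bidder without a lead is content.

\begin{lemma}\label{lem:settle}
Suppose that nobody is pending and that all bulk bidders and all bidders with a lead are safe. Then there is a settled state with no larger $E^*$.
\end{lemma}
\begin{proof}
While some retail bidder $i$ without a lead is not content, reset
\[
t_i=\max\bigl(\{s_i/8\}\cup\{v_{i,j}:j\text{ is open to }i\}\bigr).
\]
By (S1) this does not raise $t_i$, so it does not raise $E^*$. It preserves (S1) and (S2). Then apply the first of these rules that applies, if any.
\begin{enumerate}
\item If $i$ is not safe, let $S$ maximize $v_i(S)$ subject to $p(S)\le\delta s_i$. Raise $t_i$ to $v_i(S)/R$, which makes her safe. Move her pocket to the stock, make her pending, and apply Lemma~\ref{lem:admit} at level $\beta^*$ to the queue consisting of $i$ with the set $S$.
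\item If $t_i>s_i/8$, remove an open query of value $t_i$ and make it her lead, priced at her cap.
\item If $v_i(P_i)<s_i/8$ and some query is open to her, remove it and add it to her pocket, priced at her cap.
\end{enumerate}
Each rule yields a state. Rule 1 lowers $E^*$ strictly, by $e_i\ge p(P_i)$ and Lemma~\ref{lem:admit}. In Rules 2 and 3, her term falls by $w_{i,j}$, where for Rule 3 we use that $t_i=s_i/8$. The removal costs at most $p_j<w_{i,j}$, so $E^*$ again falls strictly. If no rule applies, she is now content, so her bar has fallen. Hence $(E^*,\sum_it_i)$ decreases lexicographically, and the loop ends.

Prices never fall, only the bar of $i$ changes, and she is safe when she becomes bulk or takes a lead. So the hypothesis of the lemma is maintained, and the final state is settled. \qed
\end{proof}

A settled state exists. Indeed, Lemma~\ref{lem:settle} applies to the state with zero prices in which every bidder is retail, holds nothing, and has bar $\max\{s_i/8,\max_jv_{i,j}\}$.

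\begin{lemma}\label{lem:pack}
Consider a state that minimizes $E^*$ among settled states. Its positively priced stock can be distributed among the bulk bidders so that each bulk bidder $i$ pays less than $s_i$ in total.
\end{lemma}
\begin{proof}
Go through these queries in order of decreasing price, and give each to any bulk bidder $i$ whose payment stays below $s_i$. Suppose that this fails at query $j$. Let $\beta$ be the level with $\beta/8<p_j\le\beta/4$, and let $H\ni j$ be the set of stock queries with price above $\beta/8$. Let $D$ be the sum of the sizes of the bulk bidders with $s_i\ge\beta$. Each such bidder has no room for $j$, so she has already received queries of $H$ with total price at least $s_i-s_i/8-s_i/4$. Hence $p(H)\ge\frac58D$.

Discard this distribution and return to the original state, whose energy we denote by $E^*$. This state is $\beta$-safe, and
\[
E_\beta=E^*+\tfrac38D\le E^*+\tfrac35\,p(H).
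\]
Mark down the queries of $H$ at level $\beta$, one after another. Each is still in the stock at its original price $\pi$ when its turn comes, since a markdown reprices or assigns only its initial query and former leads. As $f_\beta<8\delta\pi<\frac38\pi$, Lemma~\ref{lem:markdown} shows that each markdown lowers $E_\beta$ by at least $\frac58\pi$. We reach a $\beta$-safe state with
\[
E_\beta\le E^*+\left(\tfrac35-\tfrac58\right)p(H)<E^*.
\]
Apply Lemma~\ref{lem:raise} repeatedly until the level is $\beta^*$, and then apply Lemma~\ref{lem:settle}. This gives a settled state of energy less than $E^*$, a contradiction. \qed
\end{proof}

We can now finish the proof of the main theorem.

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose first that the instance is generic. Take the state of Lemma~\ref{lem:pack} and distribute its stock. Then raise the price of every query held by a bulk bidder slightly, so that each bulk bidder $i$ still pays less than $s_i$. Call the result $(X',p')$. Bulk bidders have value at least $B_i$, so (M1) holds. The sets $X'_i$ partition the positively priced queries. We also have
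\begin{equation}\label{eq:strict}
p'_j>w_{i,j}\quad\text{whenever } j\notin X'_i\text{ and }p_j\ge w_{i,j}>0.
\end{equation}
Indeed, either the price of $j$ was raised, or it is the cap of another bidder and so differs from $w_{i,j}$.

To prove (M2), fix $i$ and $S$ with $p'(S)\le\min\{B_i,v_i(S)\}$. Since the state is settled, one of the following cases applies.

\paragraph{Case 1: $i$ is retail, has no lead, and no query is open to her.}
Her own queries have $p'_j=v_{i,j}$. By \eqref{eq:strict}, any $j\in S\setminus X'_i$ of positive value has $w_{i,j}<p'_j\le B_i$, and hence $p'_j>v_{i,j}$. Since $p'(S)\le v_i(S)$, there is no such query. Thus $v_i(S)\le v_i(X'_i)$.

\paragraph{Case 2: $v_i(X'_i)\ge t_i$.}
Let $T=\max\{t_i,B_i\}\le16t_i$. If $v_{i,j}>T$, then (S1) gives $j\notin X_i$ and $p_j\ge w_{i,j}=B_i$. Such a query is too expensive to have been distributed to $i$, so $p'_j>B_i$ by \eqref{eq:strict}. Hence every query in $S$ has value at most $T$.

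Go through $S$ in any order, and close a group of queries as soon as its price exceeds $\delta s_i$. Since $p'(S)<2s_i$, there are at most $2/\delta$ groups, counting the last. Bidder $i$ is safe, so each group without its last query has value at most $RT$. Therefore
\[
v_i(S)\le\frac2\delta(R+1)T\le2^{10}\cdot2^{29}\cdot16\,t_i\le2^{43}\,v_i(X'_i).
\]

So $(X',p')$ is a $2^{43}$-market. For the welfare, let $(O_i)$ attain $\IOPT$. In Case 1 we have $\min\{B_i,v_i(O_i)\}\le\sum_{j\in O_i}w_{i,j}\le p'(O_i)$. In Case 2 we have $B_i\le16\min\{B_i,v_i(X'_i)\}$. Summing and using (M1) gives $\IOPT\le p'(Q)+16\,\LW\le17\,\LW$. Lemma~\ref{lem:bids}(b) completes the generic case.

Any instance is a limit of generic ones, and on a subsequence their markets use the same sets $X'_i$. Lemma~\ref{lem:bids}(c) applies, and the welfare bound passes to the limit. \qed
\end{proof}

\subsection{Small values}
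The construction above is needed because of large queries. When all queries are small, it is enough to round a fractional equilibrium, in the spirit of~\cite{BK,BCKM}.

\begin{theorem}\label{thm:small}
Let $0<\eps<1/2$. A generic additive instance with $v_{i,j}\le\eps B_i$ for all $i,j$ has a $\frac1{1-2\eps}$-equilibrium under every tie-breaking rule.
\end{theorem}
\begin{proof}
By~\cite{Conitzer}, there is a first-price pacing equilibrium for the budgets $(1-\eps)B_i$. It consists of multipliers $m_i\in[0,1]$, prices $p_j=\max_im_iv_{i,j}$, and a fractional allocation that splits each positively priced query fully among bidders with $m_iv_{i,j}=p_j$. Bidder $i$ spends at most $(1-\eps)B_i$, with equality if $m_i<1$.

Sort the positively priced queries in each bidder's support by decreasing price. Require that every such query be assigned once, and that each bidder's amount of each prefix lie between the floor and the ceiling of her fractional amount. These constraints form two laminar families, so they have an integral solution on the same support. Each prefix amount changes by less than $1$. Summation by parts shows that the spend of $i$ changes by less than $\eps B_i$. Thus (M1) holds.

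If $m_i<1$, then $(1-2\eps)B_i<p(X_i)=m_iv_i(X_i)<\min\{B_i,v_i(X_i)\}$. Any set within her budget has value at most $B_i/m_i$, which gives (M2) for her. Raise the prices of the queries held by these bidders slightly, preserving (M1). If $m_i=1$, genericity now gives $p_j>v_{i,j}$ for every $j\notin X_i$ with $v_{i,j}>0$, and (M2) follows as in Case 1 above. Apply Lemma~\ref{lem:bids}(b). \qed
\end{proof}

\section{Non-additive Values}\label{sec:nonadd}
We now let each $v_i$ be a monotone set function with $v_i(\emptyset)=0$. Under an ROS constraint, the surplus on cheap queries can pay for an overpriced one. With submodular values, this makes the instability unbounded.

\begin{theorem}\label{thm:sub}
For every $c\ge1$ there is an instance with four submodular bidders, four queries, ROS constraints and no binding budgets that has no $c$-equilibrium under any tie-breaking rule.
\end{theorem}
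\begin{proof}
Let $M>40c$. The queries are $a,b,g,h$, and
\[
v_1(S)=M^2\,\one{h\in S}+\min\bigl\{M,\ M\,\one{g\in S}+20\,|S\cap\{a,b\}|\bigr\}.
\]
Bidder $2$ has value $6$ if she wins at least one of $a,b$, and zero otherwise. Bidder $3$ values only $h$, at $M^2+30$. Bidder $4$ values only $g$, at $M-1$. Suppose that a $c$-equilibrium has winning bids $p$. We use Lemma~\ref{lem:bids}(a) throughout. If $h\in X_1$ then $p_h\ge M^2+30$, and if $g\in X_1$ then $p_g\ge M-1$. So bidder $1$ cannot win both.

\paragraph{Case 1: $h\in X_1$.} By ROS she also wins $a$ and $b$, and $p_a+p_b\le10$. Bidder $2$ has value zero and can buy one of them.

\paragraph{Case 2: $g\in X_1$.} Apart from $g$, the four bidders pay at most $1$, $6$, $M^2+30$ and $0$. So $\{a,b,h\}$ costs less than its value $M^2+40$ to bidder $1$, whose current value is $M$.

\paragraph{Case 3: $g,h\notin X_1$.} Bidder $1$ has value at most $40$, so $p_g\ge M$ and $p_h\ge M^2$. Only bidder $3$ can pay either price, and she cannot pay both. \qed
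\end{proof}

Budgets alone cannot cause this. Recall that a valuation is \emph{XOS} if it is a maximum of finitely many nonnegative additive functions. This class contains all submodular valuations.

\begin{theorem}\label{thm:xos}
Suppose that the valuations are XOS, the budgets are distinct, and there are no ROS constraints. Then there are prices $p$ and a partition $(X_i)$ of $Q$ with $p(X_i)\le B_i$, such that $v_i(S)\le2^{43}v_i(X_i)$ whenever $p(S)\le B_i$. Moreover, FPA has a $2^{43}$-equilibrium under every tie-breaking rule.
\end{theorem}
\begin{proof}
Put $v_{i,j}=v_i(\{j\})$, and scale each $v_i$ so that every positive $v_{i,j}$ is at least $B_i$. Every set of positive value then has value at least $B_i$, so an ROS constraint would exclude no useful deviation. It therefore suffices to find a $2^{43}$-market, hand out the free queries arbitrarily, and apply Lemma~\ref{lem:bids}(b).

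All caps of $i$ lie in $\{0,B_i\}$, so the instance is generic and pockets are always empty. We make one change to the construction. When a bidder $i$ joins a queue with a set $S$, fix an additive $a_i\le v_i$ from her representation with $a_i(S)=v_i(S)$. While she is pending or bulk with this set, use $a_i$ in place of $v_i$ in her offers, in (S3), in the refresh rule and in her energy term. Safety and (S1) still refer to $v_i$. There are still finitely many states.

Lemmas~\ref{lem:remove} and~\ref{lem:admit} use additivity only for these functions $a_i$, and the bound on a single lost query holds because $a_i(\{j\})\le v_{i,j}\le t_i$. With empty pockets, Lemmas~\ref{lem:markdown}--\ref{lem:pack} make no further use of additivity. In the proof of Theorem~\ref{thm:main}, a bulk bidder has $v_i(X'_i)\ge a_i(X_i)\ge t_i$. In Case 1, every query of positive value costs more than $B_i$. Case 2 needs only that $v_i$ is subadditive. \qed
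\end{proof}

\section{Discussion}
For additive auto-bidders with ROS and budget constraints, FPA may have no pure equilibrium. Up to the treatment of ties, however, it always has a pure outcome that respects every constraint and is stable within a constant factor. The equilibria we construct use the full freedom of the model of~\cite{LMZ}. Losing bids may exceed values, and bulk bidders may spend spare budget on queries they do not value. It would be interesting to know whether either feature can be avoided.

Two further questions remain. The first is the right constant, which lies between $\sqrt2$ and $2^{43}$ and which we expect to be far closer to the former. The second is computation. Our proof gives a finite local search, but we have no polynomial bound on how often it rebuilds the market.

\end{document}
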